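# A SHORT PROOF OF THE CONNECTEDNESS OF SOLUTION SETS TO SYMMETRIC VECTOR EQUILIBRIUM PROBLEMS WITH CONCAVE-QUASICONVEX DATA

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an elementary proof of the theorem of Zhong, Huang and Wong that the solution set of a set-valued symmetric vector equilibrium problem is nonempty, connected and compact. The mappings are assumed to be lower semicontinuous and cone-concave in the unknown, cone-quasiconvex in the test variable, nonnegative on the diagonal and coercive. We show that the solution set is then star-shaped. The proof uses no scalarization, separation theorem or fixed point theorem. It also yields their path-connectedness theorem without its monotonicity assumption.

## 1. INTRODUCTION

Vector equilibrium problems grew out of the vector variational inequalities of Giannessi [9] and the scalar equilibrium problems of Blum and Oettli [3]. In the symmetric problem, two vector equilibrium conditions are coupled through a common unknown. Fu [8] obtained existence theorems for problems of this kind, and Gong [10] treated their strong solutions.

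Once solutions exist, one may ask whether they form a connected set. For a single vector equilibrium problem, this question was studied by Gong [11] and by Chen, Gong and Yuan [4]. For the symmetric problem, Zhong, Huang and Wong [17, Theorem 3.1] gave conditions under which the solution set is nonempty, connected and compact. They obtained path-connectedness by adding a monotonicity assumption [17, Theorem 4.1].

Their proof first uses separation to write the solution set as a union of solution sets of scalar problems. It solves each scalar problem by the maximal element theorem of Deguire, Tan and Yuan [5], which rests on Brouwer's theorem. It then shows that the scalar solution sets are convex and depend upper semicontinuously on the scalarizing functionals, and concludes with a result of Warburton [16].

Later, Farajzadeh [7] studied existence of solutions and convexity of the solution set without monotonicity or boundedness assumptions. Lashkaripour and Karamian [15] obtained further existence results from nonlinear scalarization and a maximal element lemma. The theorem of [17] cannot be reduced to convexity of the solution set, since that set need not be convex under its hypotheses (Example 3.1).

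In this paper we give a direct proof in two steps. First, the hypotheses of [17] force the existence of a *strong* solution, at which all values of the two mappings lie in the ordering cones. We find it by minimizing a maximum of distances to convex sets. Second, the segment from a strong solution to any solution consists of solutions. Connectedness and path-connectedness follow together.

The first step adapts classical arguments on intersections of convex sets, which are credited in Remark 2.2 and proved here in full. We do not know of an earlier use of the second step for this problem. No result from the references is needed in the proofs.

## 2. PRELIMINARIES

Let $X,E,Y,Z$ be real Hausdorff topological vector spaces, and let $A\subset X$ and $B\subset E$ be nonempty and convex. Closedness of subsets of $A\times B$ refers to the relative topology, and $\operatorname{co}$ denotes the convex hull. Let $C\subsetneq Y$ and $P\subsetneq Z$ be closed convex cones with nonempty interiors. We have

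$$C+C\subset C,\qquad C+\operatorname{int}C\subset\operatorname{int}C,\qquad C\cap(-\operatorname{int}C)=\emptyset, \tag{2.1}$$

and likewise for $P$. The last relation holds because otherwise $0\in\operatorname{int}C$, and so $C=Y$.

Given $F:A\times B\times A\to2^Y$ and $G:A\times B\times B\to2^Z$, we write $F(z,u)$ and $G(z,v)$ with $z=(x,y)$. The solution set of the symmetric vector equilibrium problem is the set $S(F,G)$ of all $z\in A\times B$ satisfying

$$\begin{cases}F(z,u)\cap(-\operatorname{int}C)=\emptyset,&\forall u\in A,\\ G(z,v)\cap(-\operatorname{int}P)=\emptyset,&\forall v\in B.\end{cases}$$

We call $z$ a *strong solution* if $F(z,u)\subset C$ for all $u\in A$ and $G(z,v)\subset P$ for all $v\in B$. By (2.1), strong solutions belong to $S(F,G)$.

**Remark 2.1.** In [17] the spaces are also locally convex, $A$ and $B$ are closed, and the cones are pointed. The spaces $Y$ and $Z$ are tacitly nonzero there, so pointedness gives $C\ne Y$ and $P\ne Z$. Our setting therefore contains that of [17].

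The following notions are those of [17]. They apply to $G$ and $P$ in the same way.

**Definition 2.1.** Let $u\in A$ and $z\in A\times B$.

(i) $F(\cdot,u)$ is *lower semicontinuous* if $\{z':F(z',u)\cap O\ne\emptyset\}$ is open for every open $O\subset Y$. Equivalently, $\{z':F(z',u)\subset Q\}$ is closed for every closed $Q\subset Y$.

(ii) $F(\cdot,u)$ is *$C$-concave* if, for all $z_0,z_1\in A\times B$ and $t\in[0,1]$,
$$F((1-t)z_0+tz_1,u)\subset(1-t)F(z_0,u)+tF(z_1,u)+C.$$

(iii) $F(z,\cdot)$ is *$C$-quasiconvex* if, for all $u_0,u_1\in A$ and $t\in[0,1]$, there is $i\in\{0,1\}$ with
$$F(z,u_i)\subset F(z,(1-t)u_0+tu_1)+C.$$

**Definition 2.2.** A set $S$ is *star-shaped about* $z_0\in S$ if it contains the segment from $z_0$ to each of its points.

We need one lemma.

**Lemma 2.1.** *Let $K_u$ $(u\in A)$ and $L_v$ $(v\in B)$ be closed convex subsets of $A\times B$. For nonempty $U\subset A$ and $V\subset B$, put*
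$$N(U,V)=\bigcap_{u\in U}K_u\cap\bigcap_{v\in V}L_v .$$
*Assume that*

(a) *for all nonempty finite $I\subset A$ and $J\subset B$,*
$$(\operatorname{co}I)\times B\subset\bigcup_{u\in I}K_u,\qquad A\times\operatorname{co}J\subset\bigcup_{v\in J}L_v;$$

(b) *$N(D_1,D_2)\subset D_1\times D_2$ for some nonempty compact convex sets $D_1\subset A$ and $D_2\subset B$.*

*Then $N(A,B)\ne\emptyset$.*

*Proof.* The letters $I$ and $J$ denote nonempty finite subsets of $A$ and $B$. We first show by induction on $|I|+|J|$ that

$$(\operatorname{co}I\times\operatorname{co}J)\cap N(I,J)\ne\emptyset. \tag{2.2}$$

If $|I|=|J|=1$, this follows from (a). Otherwise we may assume by symmetry that $|I|\ge2$. Put
$$M=(\operatorname{co}I\times\operatorname{co}J)\cap\bigcap_{v\in J}L_v,\qquad M_u=M\cap K_u\quad(u\in I).$$
These are compact convex sets in a finite-dimensional subspace, which we equip with a Euclidean norm. By (a), the sets $M_u$ cover $M$. For each $w\in I$, the induction hypothesis for $(I\setminus\{w\},J)$ gives a point $p_w\in\bigcap_{u\ne w}M_u$. In particular, every $M_u$ is nonempty.

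Let the continuous function $\max_{u\in I}\operatorname{dist}(\cdot,M_u)$ attain its minimum $\delta$ over $M$ at $z$. Choose $w\in I$ with $z\in M_w$, and put $z_t=(1-t)z+tp_w\in M$ for $0<t<1$. Since the distance to a convex set is a convex function,
$$\operatorname{dist}(z_t,M_u)\le(1-t)\delta\quad(u\ne w),\qquad \operatorname{dist}(z_t,M_w)\le t\|p_w-z\|.$$
If $\delta>0$, all these distances are less than $\delta$ for small $t$, contrary to minimality. Hence $\delta=0$ and $z$ lies in every $M_u$. This proves (2.2).

Next let $U\subset A$ and $V\subset B$ be nonempty, compact and convex. By (2.2), the closed sets $(U\times V)\cap N(I,J)$ with $I\subset U$ and $J\subset V$ have the finite intersection property. Thus $N(U,V)\neq\emptyset$.

Finally, for arbitrary $I$ and $J$, take $U=\operatorname{co}(D_1\cup I)$ and $V=\operatorname{co}(D_2\cup J)$. Each is compact, being a continuous image of the product of $D_1$ or $D_2$ with a simplex. By (b),
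$$\emptyset\ne N(U,V)\subset(D_1\times D_2)\cap N(I,J).$$
So the closed subsets $(D_1\times D_2)\cap N(I,J)$ of the compact set $D_1\times D_2$ have the finite intersection property. A common point of them belongs to $N(A,B)$. ∎

**Remark 2.2.** Lemma 2.1 is a version for two families of the elementary KKM principle of Granas and Lassonde [12, 13], and we recall the device of minimizing the largest distance from their work. That step reproves the intersection theorem of Klee [14] and Berge [2]. For one family, the induction can be found in Ben-El-Mechaiekh [1, Theorem 6]. Compactness conditions of type (b) and their treatment are standard; see Fan [6].

## 3. CONNECTEDNESS OF THE SOLUTION SET

We now prove the main result, which contains [17, Theorem 3.1].

**Theorem 3.1.** *Assume that*

(i) *$F(x,y,x)\subset C$ and $G(x,y,y)\subset P$ for all $(x,y)\in A\times B$;*

(ii) *for all $u\in A$, $v\in B$ and $z\in A\times B$, the mapping $F(\cdot,u)$ is $C$-concave, $G(\cdot,v)$ is $P$-concave, $F(z,\cdot)$ is $C$-quasiconvex and $G(z,\cdot)$ is $P$-quasiconvex;*

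(iii) *$F(\cdot,u)$ and $G(\cdot,v)$ are lower semicontinuous for all $u\in A$ and $v\in B$;*

(iv) *there are nonempty compact convex sets $D_1\subset A$ and $D_2\subset B$ such that every $z\in(A\times B)\setminus(D_1\times D_2)$ satisfies $F(z,u)\cap(-\operatorname{int}C)\ne\emptyset$ for some $u\in D_1$, or $G(z,v)\cap(-\operatorname{int}P)\ne\emptyset$ for some $v\in D_2$.*

*Then a strong solution exists, and $S(F,G)$ is compact and star-shaped about every strong solution. In particular, $S(F,G)$ is nonempty, connected and compact.*

*Proof.* We first find a strong solution. Put
$$K_u=\{z\in A\times B:F(z,u)\subset C\},\qquad L_v=\{z\in A\times B:G(z,v)\subset P\}.$$
These sets are closed by (iii) and convex by the concavity in (ii).

Fix $z=(x,y)$. If $F(z,u)\subset C$ at some point $u$ of a segment in $A$, then by quasiconvexity the same holds at one of its endpoints. Thus the set $\{u\in A:z\notin K_u\}$ is convex. By (i) it does not contain $x$, so it contains no finite set $I$ with $x\in\operatorname{co}I$. Together with the same argument for $G$, this gives condition (a) of Lemma 2.1. Condition (b) follows from (iv) and (2.1). Hence $N(A,B)$, which is the set of strong solutions, is nonempty.

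Next we prove star-shapedness. Let $z_0$ be a strong solution, let $z\in S(F,G)$, and put $z_t=(1-t)z_0+tz$ with $0<t<1$. For every $u\in A$, concavity gives
$$F(z_t,u)\subset(1-t)F(z_0,u)+tF(z,u)+C\subset tF(z,u)+C.$$
The last set misses $-\operatorname{int}C$. Indeed, if $ta+c\in-\operatorname{int}C$ with $a\in F(z,u)$ and $c\in C$, then $ta\in-\operatorname{int}C$ by (2.1). Hence $a\in-\operatorname{int}C$, contrary to $z\in S(F,G)$. In the same way, $G(z_t,v)$ misses $-\operatorname{int}P$ for every $v\in B$. Thus $z_t\in S(F,G)$. Being a union of segments through $z_0$, the set $S(F,G)$ is connected.

Finally, $S(F,G)$ is the intersection of the sets
$$\{z:F(z,u)\subset Y\setminus(-\operatorname{int}C)\}\quad(u\in A),\qquad\{z:G(z,v)\subset Z\setminus(-\operatorname{int}P)\}\quad(v\in B),$$
which are closed by (iii). By (iv) it lies in $D_1\times D_2$, so it is compact. ∎

**Remark 3.1.** (i) All four conditions are among the hypotheses of [17, Theorem 3.1], after the evident misprints of $F$ for $G$ in its conditions (i) and (ii) are corrected. That theorem also assumes that $F(z,\cdot)$ is $C$-convex, that $G(z,\cdot)$ is $P$-convex, and that both mappings have bounded ranges. These assumptions are not needed, and neither is local convexity.

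(ii) The existence of strong solutions under this kind of quasiconvexity is not new in itself. See [10] for a related setting; in ours it could also be deduced from [5]. Lemma 2.1 shows that concavity makes an elementary proof possible.

The next example shows that "star-shaped" cannot be improved to "convex", even under all the hypotheses of [17, Theorem 3.1].

**Example 3.1.** Take $A=B=[0,1]$, $Y=Z=\mathbb R^2$, $C=P=\mathbb R^2_+$, $G\equiv\{0\}$ and
$$F(x,y,u)=\{(u-x+y,\ u-x+1-y)\}.$$
The mapping $F$ is affine, continuous and bounded. It is $C$-quasiconvex in $u$ because both coordinates increase with $u$. Also $F(x,y,x)=\{(y,1-y)\}\subset C$, and (iv) holds with $D_1=A$ and $D_2=B$. It suffices to test $u=0$, which gives
$$S(F,G)=\{(x,y)\in[0,1]^2:x\le\max(y,1-y)\}.$$
This set contains $(1,0)$ and $(1,1)$ but not their midpoint. The strong solutions are the points with $x\le\min(y,1-y)$.

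## 4. PATH-CONNECTEDNESS OF THE SOLUTION SET

The segments found in Section 3 give paths with no further assumption.

**Theorem 4.1.** *Under conditions* (i)–(iv) *of Theorem 3.1, $S(F,G)$ is nonempty, compact, path-connected and contractible. Any two of its points are joined in $S(F,G)$ by a path made of at most two segments.*

*Proof.* By Theorem 3.1, $S(F,G)$ is compact and star-shaped about a strong solution $z_0$. Two solutions $z_1,z_2$ are joined by $[z_1,z_0]\cup[z_0,z_2]$. The map $(z,t)\mapsto(1-t)z+tz_0$ contracts $S(F,G)$ within itself to $z_0$. ∎

**Remark 4.1.** Theorem 4.1 contains [17, Theorem 4.1] and dispenses with its monotonicity assumption $(\Sigma)$. That assumption concerns distinct points $z_1=(x_1,y_1)$ and $z_2=(x_2,y_2)$. It requires that, if $F(z_1,x_2)$ misses $-\operatorname{int}C$ and $G(z_1,y_2)$ misses $-\operatorname{int}P$, then $F(z_2,x_1)$ meets $-\operatorname{int}C$ or $G(z_2,y_1)$ meets $-\operatorname{int}P$. Any two distinct solutions violate this. Thus $(\Sigma)$ allows at most one solution, whereas Theorem 4.1 also applies to problems such as Example 3.1.

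Our last example shows that the segments may fail to exist if $C$-quasiconvexity is replaced by $C$-convexity.

**Example 4.1.** Let $A$ be the closed unit disc in $\mathbb R^2$, and take $B=\{0\}$, $C=P=\mathbb R^2_+$, $F(x,y,u)=\{u-x\}$ and $G\equiv\{0\}$. Then $F$ is affine, and every hypothesis of Theorem 3.1 holds except the $C$-quasiconvexity of $F(z,\cdot)$. The solution set is the quarter circle
$$\{x\in-\mathbb R^2_+:\|x\|=1\}\times\{0\},$$
which contains no nontrivial segment.

## REFERENCES

1. H. Ben-El-Mechaiekh, Intersection theorems for closed convex sets and applications, *Missouri J. Math. Sci.*, **27** (2015), 47-63.

2. C. Berge, Sur une propriété combinatoire des ensembles convexes, *C. R. Acad. Sci. Paris*, **248** (1959), 2698-2699.

3. E. Blum and W. Oettli, From optimization and variational inequalities to equilibrium problems, *Math. Stud.*, **63** (1994), 123-145.

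4. B. Chen, X. H. Gong and S. M. Yuan, Connectedness and compactness of weak efficient solutions for set-valued vector equilibrium problems, *J. Inequal. Appl.*, **2008** (2008), Article ID 581849.

5. P. Deguire, K. K. Tan and G. X. Z. Yuan, The study of maximal elements, fixed points for $L_S$-majorized mappings and their applications to minimax and variational inequalities in product topological spaces, *Nonlinear Anal.*, **37** (1999), 933-951.

6. K. Fan, Some properties of convex sets related to fixed point theorems, *Math. Ann.*, **266** (1984), 519-537.

7. A. P. Farajzadeh, On the convexity of the solution set of symmetric vector equilibrium problems, *Filomat*, **29** (2015), 2097-2105.

8. J. Y. Fu, Symmetric vector quasi-equilibrium problems, *J. Math. Anal. Appl.*, **285** (2003), 708-713.

9. F. Giannessi, Theorems of alternative, quadratic programs and complementarity problems, in: R. W. Cottle, F. Giannessi and J. L. Lions (Eds.), *Variational Inequalities and Complementarity Problems*, pp. 151-186, Wiley, New York, 1980.

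10. X. H. Gong, Symmetric strong vector quasi-equilibrium problems, *Math. Meth. Oper. Res.*, **65** (2007), 305-314.

11. X. H. Gong, Connectedness of the solution sets and scalarization for vector equilibrium problems, *J. Optim. Theory Appl.*, **133** (2007), 151-161.

12. A. Granas and M. Lassonde, Sur un principe géométrique en analyse convexe, *Studia Math.*, **101** (1991), 1-18.

13. A. Granas and M. Lassonde, Some elementary general principles of convex analysis, *Topol. Methods Nonlinear Anal.*, **5** (1995), 23-37.

14. V. L. Klee, On certain intersection properties of convex sets, *Canad. J. Math.*, **3** (1951), 272-275.

15. R. Lashkaripour and A. Karamian, On a new generalized symmetric vector equilibrium problem, *J. Inequal. Appl.*, **2017** (2017), Article 237.

16. A. R. Warburton, Quasiconcave vector maximization: connectedness of the sets of Pareto-optimal and weak Pareto-optimal alternatives, *J. Optim. Theory Appl.*, **40** (1983), 537-557.

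17. R. Y. Zhong, N. J. Huang and M. M. Wong, Connectedness and path-connectedness of solution sets to symmetric vector equilibrium problems, *Taiwanese J. Math.*, **13** (2009), 821-836.
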